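# Threshold Queries Suffice for Computing a Minimum Spanning Tree under Stochastic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum spanning tree problem under uncertainty, every edge weight lies in a known interval and can be read exactly at some cost. We ask what is lost if a query merely compares one weight with a number of our choice. For independent weights with known distributions on open intervals, only a constant factor is lost. We give a randomized algorithm whose expected cost is at most 6 times that of the cheapest set of *exact* queries chosen in hindsight. In particular, $6m$ threshold queries suffice in expectation on $m$ edges. If interval limits may have positive probability, we obtain factor 8 against the best adaptive strategy with exact queries. Both results hold for arbitrary query costs and all matroids, and the first also holds for valuated matroids. For shortest paths, in contrast, a logarithmic loss is unavoidable.

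**Key words.** Explorable Uncertainty, Minimum Spanning Tree, Matroids, Threshold Queries, Randomized Algorithms

**AMS subject classifications.** 68W20, 68W27, 05B35

## 1. Introduction

Optimization under explorable uncertainty treats information as something to be bought. Its standard model is generous about what a purchase delivers, since one payment reveals one real number. Many sources of information are far weaker. A load test shows whether a link sustains a given load, and a supplier accepts or declines a given price.

We study the minimum spanning tree (MST) problem with such *threshold queries*. A query names an edge $e$ and a number $t$, and it reports whether the weight of $e$ is below, equal to, or above $t$. For continuous distributions this is a single bit. We keep the usual benchmark, which knows all weights in advance and pays only for a cheapest set of exact queries that verifies an MST. A threshold query costs as much as an exact query.

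One might expect a logarithmic loss. Sorting $m$ independent uniform weights takes $m$ exact queries, but at least $\log m!$ threshold queries. Deciding which of two paths is shorter suffers a similar loss. Our main result is that spanning trees do not: for independent weights with known distributions, a constant factor suffices.

**Related work.** Erlebach et al. [7] introduced MST under uncertainty and gave a 2-competitive algorithm for open intervals. They also showed that closed intervals admit no constant ratio. Our starting point is the work of Megow, Meißner, and Skutella [12], who achieve ratio $1+1/\sqrt2$ by randomization, also for non-uniform costs and matroids. Better ratios for special graph classes appear in [8]. Expected query cost has been compared with the expected optimum for other problems in [2, 13]. All these guarantees are for exact queries.

Queries that return subintervals were introduced by Gupta et al. [10]. In that model the best ratio for MST is 2, even with randomization [10, 12]. There the optimum is restricted to the same weak queries as the algorithm, so these results do not measure the price of the weakness.

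Binary questions have been used to select the largest values in a sample [1] and in bisection auctions [9]. Chawla et al. [3] study threshold queries when the objective is the query cost plus the weight of the solution. Diwan et al. [4] consider MST identification with independent 0/1 weights and ask for a non-trivial approximation on general graphs.

**Our contribution.** Section 3 gives two lower bounds and the structural lemma behind our algorithm. Section 4 presents the algorithm PROBE-AND-BISECT, and Section 5 proves that it has ratio 6 for independent weights with known distributions on open intervals.

The guarantee degrades gracefully. Suppose the weights are dependent, or the algorithm's priors are wrong, but the conditional distribution of each weight exceeds its prior by at most a factor $\varphi$. Then the ratio is $6+2\log\varphi$, and the logarithmic term is necessary up to a constant factor.

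The key idea is to use two kinds of queries. A *probe* tries to remove an edge from the problem for good. If it fails, it proves that another edge has its bottleneck value inside its current interval. Only edges with this property are *bisected*. The bottleneck value of an edge does not depend on the edge's own weight, so it survives only two bisections in expectation.

In Section 6 we drop the assumption of open intervals. For arbitrary known independent distributions of bounded support, threshold queries come within a factor 8 of the best adaptive strategy with exact queries. The problem of [4] is a special case. Section 7 treats matroids and valuated matroids, and Section 8 treats queries that return prescribed digits.

We do not claim that the constants 6 and 8 are best possible. Our results also do not address the optimal randomized ratio for exact queries.

## 2. Problem Definition and Notation

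Let $G=(V,E)$ be a connected loopless multigraph with $m$ edges. Each edge $e$ has a query cost $c_e>0$ and an unknown weight $w_e\in A_e$. The set $A_e$ is a bounded open interval or a single point. We write $c(S)=\sum_{e\in S}c_e$, and logarithms have base 2.

A set $Q\subseteq E$ is *feasible* for $w$ if one spanning tree is an MST for all $x\in\prod_eA_e$ that agree with $w$ on $Q$. We denote the minimum cost of a feasible set by $\mathrm{OPT}(w)$.

A *threshold query* $(e,t)$ costs $c_e$ and reveals the sign of $w_e-t$. The answers received so far confine $w_e$ to a *current interval* $I_e$ with limits $L_e\le U_e$. This interval is either open or a point, and in the latter case we call $e$ *trivial*. A vector $x\in\prod_e I_e$ is *consistent*. An algorithm may stop once it has *certified* a tree, meaning that the tree is an MST for every consistent vector. Its total query cost is $\mathrm{ALG}$.

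The algorithm is given a *prior* $\mu_e$ on $A_e$ for each edge. It uses the prior only to find a *median* of $I_e$. This is a point $t\in I_e$ such that $(L_e,t)$ and $(t,U_e)$ both have mass at most $\mu_e(I_e)/2$.

The random vector $w$ is *$\varphi$-bounded*, for $\varphi\ge1$, if for every edge $e$ and every interval $J$
$$\Pr\big[w_e\in J\mid (w_g)_{g\ne e}\big]\le\varphi\cdot\mu_e(J).$$
Independent weights $w_e\sim\mu_e$ correspond to $\varphi=1$. The *ratio* of an algorithm is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$.

For a spanning tree $T$, we call $(e,f)$ an *exchange pair* if $e\in T$, $f\notin T$, and $T-e+f$ is a spanning tree. The tree $T$ is an MST for $x$ if and only if $x_e\le x_f$ for all its exchange pairs.

## 3. Lower Bounds and Structural Insight

We first show that assumptions on both the distribution and the combinatorial structure are needed. In both proofs we fix the algorithm's random choices. Equality answers then have probability zero, so the answer sequences form a binary prefix code. The expected number of queries is therefore at least the entropy of the answer sequence.

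**Theorem 1.** *For $\varphi=2^k$, $k\in\mathbb N$, there is a $\varphi$-bounded instance on which every algorithm has ratio at least $\frac12\log\varphi$.*

*Proof.* Take two parallel edges with unit costs and uniform priors on $(0,1)$. Split $(0,1)$ into $2^k$ equal cells and choose one uniformly at random. Draw both weights independently and uniformly from this cell. The instance is $\varphi$-bounded, and $\mathrm{OPT}\le2$.

When the algorithm stops, the upper limit of the lighter edge lies between the two weights. Hence the answers determine the cell, and their entropy is at least $k$. ∎

By averaging, the bound also holds for some fixed cell. It thus applies to independent weights whose distributions are known only up to a factor $\varphi$.

**Theorem 2.** *Consider two disjoint $s$–$t$ paths with $m/2$ edges each and independent uniform weights in $(0,1)$. Certifying the shorter path takes at least $\frac m2\log(3m)$ threshold queries in expectation, while $m$ exact queries suffice.*

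*Proof.* Let $D$ be the difference of the two path lengths. It has mean zero and variance $m/12$. Suppose the algorithm certifies that $P$ is shorter than $P'$. Then $\sum_{P}U_e\le\sum_{P'}L_e$, and so
$$|D|\ \ge\ \sum_{e\in P}(U_e-w_e)+\sum_{e\in P'}(w_e-L_e).$$
Given the answers, each weight is uniform in its final interval, whose length we call $\lambda_e$. Taking expectations gives $\mathbb E\sum_e\lambda_e\le2\,\mathbb E|D|\le\sqrt{m/3}$.

An answer sequence has probability $\prod_e\lambda_e$. By Jensen's inequality, the entropy is
$$\mathbb E\sum_e\log\frac1{\lambda_e}\ \ge\ m\log\frac{m}{\sqrt{m/3}}=\frac m2\log(3m).\qquad∎$$

The same proof applies to the two perfect matchings of an even cycle. Hence our results cannot extend to matroid intersection.

**Structural insight.** The *bottleneck value* of an edge $e$ for a vector $x$ is
$$\tau_e(x):=\min_{\text{cycles }C\ni e}\ \max_{g\in C-e}x_g,$$
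which is $\infty$ for a bridge. We use the following standard facts.

**Observation 3.**

(i) *The function $\tau_e$ does not depend on $x_e$ and is non-decreasing in all other coordinates.*

(ii) *If $x_e<\tau_e(x)$, then $e$ is in every MST. If $x_e>\tau_e(x)$, it is in none.*

(iii) *For every cut $D\ni e$ and every cycle $C\ni e$ we have $\min_{g\in D-e}x_g\le\tau_e(x)\le\max_{g\in C-e}x_g$.*

We call $e$ *mandatory* for $w$ if $A_e$ is open and contains $\tau_e(w)$, and we write $M(w)$ for the set of these edges. By (ii), every feasible set contains $M(w)$. By (i), whether $e$ is mandatory does not depend on $w_e$.

Our algorithm looks for one of two configurations. A non-trivial edge $e$ is *forced* if $\tau_e(x)\in I_e$ for all consistent $x$. Two non-trivial edges $e,f$ form a *critical pair* with *probe points* $s_e\in[L_e,U_e)$ and $s_f\in(L_f,U_f]$ if every consistent $x$ satisfies:

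- **(C1)** $\tau_e(x)>s_e$ and $\tau_f(x)<s_f$.
- **(C2)** If $x_e>s_e$, then $\tau_f(x)\in I_f$. If $x_f<s_f$, then $\tau_e(x)\in I_e$.

The next proof uses the lower and upper limit trees of [12]. Property (C2) is a two-sided form of a witness-set lemma of Erlebach et al. [6].

**Lemma 4.** *For any current intervals, we can find in polynomial time a certified tree, a forced edge, or a critical pair.*

*Proof.* For non-trivial edges let $x^-_g=L_g+\varepsilon$ and $x^+_g=U_g-\varepsilon$. Trivial edges keep their weights. Using lexicographic comparisons, compute trees $T_L$ and $T_U$ that are MSTs for $x^-$ and $x^+$, respectively, for all sufficiently small $\varepsilon>0$. Each consistent $x$ satisfies $x^-\le x\le x^+$ once $\varepsilon$ is small enough.

A non-trivial edge $e\in T_L\setminus T_U$ is forced, because Observation 3 gives
$$L_e<x^-_e\le\tau_e(x^-)\le\tau_e(x)\le\tau_e(x^+)\le x^+_e<U_e.$$
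If there is no such edge, then
$$x^+(T_L\setminus T_U)=x^-(T_L\setminus T_U)\le x^-(T_U\setminus T_L)\le x^+(T_U\setminus T_L).$$
Thus $T:=T_L$ is an MST for both $x^-$ and $x^+$. Each of its exchange pairs $(e,f)$ satisfies $L_e\le L_f$ and $U_e\le U_f$. Consequently, if the *overlap* $U_e-L_f$ is positive, both edges are non-trivial.

If no overlap is positive, $T$ is certified. Otherwise take an exchange pair $(e,f)$ of maximum overlap, and set $s_e:=L_f$ and $s_f:=U_e$. Let $D$ be the fundamental cut of $e$ and $C$ the fundamental cycle of $f$. Both contain $e$ and $f$.

By maximality, every $g\in D-e$ has $L_g\ge L_f$. If equality holds, then $(e,g)$ has positive overlap, so $g$ is non-trivial. The symmetric statement holds for $C$. Hence every consistent $x$ satisfies
$$x_g>L_f\ \text{ for all }g\in D-e,\qquad x_g<U_e\ \text{ for all }g\in C-f.$$
Observation 3(iii) now yields (C1).

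If $x_e>L_f$, then all edges of $D$ are heavier than $L_f$, so $\tau_f(x)>L_f$. Together with $\tau_f(x)<U_e\le U_f$, this gives $\tau_f(x)\in I_f$. If $x_f<U_e$, then all edges of $C$ are lighter than $U_e$, so $L_e\le L_f<\tau_e(x)<U_e$. This proves (C2). ∎

**Lemma 5.** *Every feasible set $Q$ for $w$ contains an edge of every critical pair $e,f$.*

*Proof.* Suppose $e\notin Q$. Obtain $x$ from $w$ by moving the weight of $e$ into $(s_e,U_e)$. Then $x$ is consistent and agrees with $w$ on $Q$, so $Q$ is feasible for $x$. By (C2), $f$ is mandatory for $x$, and hence $f\in Q$. ∎

## 4. The Algorithm

To *bisect* an edge means to query it at a median of its current interval. To *probe* an edge of a critical pair means to query it at its probe point. The probe of $e$ *passes* if $w_e\le s_e$, and the probe of $f$ passes if $w_f\ge s_f$. Otherwise the probe *fails*.

We choose which edge to probe by the rule of Pitt's randomized vertex cover algorithm [15].

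**Algorithm 1** PROBE-AND-BISECT

```
Input:  A graph with uncertainty intervals, query costs, and priors.
Output: A minimum spanning tree.
 1: loop
 2:    Apply Lemma 4 to the current intervals.
 3:    if it yields a certified tree T then return T.
 4:    else if it yields a forced edge e then bisect e.
 5:    else let e, f be the critical pair:
 6:       With probability c_f/(c_e + c_f) probe e; otherwise probe f.
 7:       if the probe fails then bisect the other edge of the pair.
```

The definition of forced edges and property (C2) give the central invariant:
$$\text{whenever an edge } g \text{ is bisected, }\ \tau_g(w)\in I_g. \tag{1}$$
In particular, only mandatory edges are bisected.

**Lemma 6.** *An edge that passes a probe is never queried again.*

*Proof.* Whenever an edge $g$ is queried, it is non-trivial and some consistent $x$ has $\tau_g(x)\in I_g$. For a bisection this is (1). For a probe it follows from (C2), since the other edge of the pair has a failing value in its interval.

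Now suppose $g$ passes a probe and does not become trivial. Its interval then lies on one side of $s_g$. By (C1), $\tau_g(x)$ lies strictly on the other side for all consistent $x$. Later answers only shrink the intervals, so this remains true. ∎

Every iteration except the last contains a passed probe or a bisection. The number of these iterations is thus at most $m$ plus the number of bisections.

## 5. Analysis

We first bound the cost of the probes for a fixed weight vector. Let $B$ denote the total cost of all bisections.

**Lemma 7.** *For every fixed $w$, the expected cost of all probes is at most $2\,\mathrm{OPT}(w)+\mathbb E[B]$.*

*Proof.* Let $Q^*$ be an optimal feasible set. Condition on the history up to an iteration with critical pair $e,f$, and put $h:=c_ec_f/(c_e+c_f)$. Each $g\in\{e,f\}$ is probed with probability $h/c_g$, so the expected cost of the probe is $2h$. Since $w$ is fixed, the outcome of either probe is determined.

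*Case 1: at least one of the two probes would pass.* We claim that an edge of $Q^*$ would pass. If both would pass, this is Lemma 5. If one would fail, then the other edge is mandatory by (C2) and lies in $Q^*$. Hence the expected cost of the edges of $Q^*$ that pass in this iteration is at least $h$.

*Case 2: both probes would fail.* Then a bisection follows, and its expected cost is
$$\frac{c_f}{c_e+c_f}\,c_f+\frac{c_e}{c_e+c_f}\,c_e\ \ge\ 2h.$$

In both cases, the expected probe cost is at most twice the expected cost of the passing edges of $Q^*$, plus the expected bisection cost. We sum over all iterations. By Lemma 6, each edge of $Q^*$ passes at most once, and the claim follows. ∎

The next lemma is the only step of this analysis that uses the distribution of the weights. Let $N_e$ be the number of bisections of $e$.

**Lemma 8.** *If $w$ is $\varphi$-bounded, then $\mathbb E[N_e]\le(2+\log\varphi)\Pr[e\in M(w)]$.*

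*Proof.* Fix the algorithm's random choices and all weights other than $w_e$. This fixes $\tau:=\tau_e(w)$ and determines whether $e$ is mandatory. If it is not, then $N_e=0$ by (1).

Otherwise, consider any value of $w_e$ for which a $k$-th bisection of $e$ takes place. By (1), the interval of $e$ contains $\tau$ at that moment. So every earlier query to $e$ was answered as it would have been for the value $\tau$. It follows by induction over the queries that all such values of $w_e$ produce the same run up to the $k$-th bisection. In particular, they lie in one common interval $J_k$.

This interval results from $k-1$ bisections and possibly some probes, so $\mu_e(J_k)\le2^{-(k-1)}$. Write $\log\varphi=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$. The conditional expectation of $N_e$ is at most
$$\sum_{k\ge1}\min\{1,\varphi\,2^{-(k-1)}\}=j+1+2^{\theta}\le2+\log\varphi.\qquad∎$$

**Theorem 9.** *For $\varphi$-bounded weights in open or trivial intervals,* PROBE-AND-BISECT *terminates almost surely with a certified MST, and*
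$$\mathbb E[\mathrm{ALG}]\ \le\ 2\,\mathbb E[\mathrm{OPT}]+(4+2\log\varphi)\,\mathbb E[c(M)]\ \le\ (6+2\log\varphi)\,\mathbb E[\mathrm{OPT}].$$
*For independent weights with known distributions, its ratio is at most 6.*

*Proof.* Lemma 7 gives $\mathbb E[\mathrm{ALG}]\le2\,\mathbb E[\mathrm{OPT}]+2\,\mathbb E[B]$. Lemma 8 gives $\mathbb E[B]\le(2+\log\varphi)\,\mathbb E[c(M)]$, and $c(M)\le\mathrm{OPT}$. The expected number of iterations is at most $(3+\log\varphi)m+1$. ∎

Given access to medians, each iteration takes polynomial time. Since $\mathrm{OPT}\le c(E)$, we also obtain a bound that involves no benchmark.

**Corollary 10.** *For arbitrary independent real weights with known distributions, an MST can be found with at most $6m$ threshold queries in expectation. If the distributions have no atoms, each answer is almost surely a single bit.*

*Proof.* Apply one increasing bijection $\mathbb R\to(0,1)$ to all weights. This preserves MSTs and threshold queries. Then use Theorem 9 with $A_e=(0,1)$ and unit costs. ∎

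## 6. Closed Intervals

Now let the weights be independent with arbitrary known distributions of bounded support. Let $[\ell_e,u_e]$ be the convex hull of the support of $w_e$. The limits may have positive probability.

The optimum in hindsight is then out of reach even for exact queries [7], so we compare with adaptive strategies, as in [4]. Let $\mathrm{OPT}^{\rm ad}$ be the infimum of the expected cost over all adaptive strategies that use exact queries and almost surely output an MST.

**Theorem 11.** *For independent weights with known distributions of bounded support, an MST can be found by threshold queries of expected cost at most $8\,\mathrm{OPT}^{\rm ad}$.*

One exact query answers every possible question about an edge. Hence the theorem also gives an 8-approximation of the best strategy that may ask arbitrary questions about single edges at cost $c_e$ each.

We reduce to open intervals by breaking ties according to the ratio of cost to probability. These orders are classical in sequential testing [16]. Charging a query only on one of its outcomes is the amortization known from Pandora's box [11].

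**The stretched instance.** In this section an edge is non-trivial if $\ell_e<u_e$. For such an edge define
$$a_e:=\frac{c_e}{\Pr[w_e=\ell_e]},\qquad b_e:=\frac{c_e}{\Pr[w_e=u_e]},$$
with value $\infty$ if the probability is zero. Let $i(e)$ and $j(e)$ in $\{1,\dots,m\}$ be the positions of $e$ when the non-trivial edges are sorted by non-decreasing $a$ and $b$, respectively.

Let $\Lambda$ be the set of all limits $\ell_e,u_e$. We open a gap around each of them by the map
$$\psi(x):=x+2(m+1)\,|\{t\in\Lambda:t<x\}|+(m+1)\,\mathbf 1[x\in\Lambda].$$
The stretched weight is $\tilde w_e:=\psi(w_e)+o_e$, with offset
$$o_e:=\begin{cases}i(e)&\text{if }w_e=\ell_e<u_e,\\ -j(e)&\text{if }w_e=u_e>\ell_e,\\ 0&\text{otherwise.}\end{cases}$$
For a non-trivial edge it lies in the open interval
$$(\tilde\ell_e,\tilde u_e):=\big(\psi(\ell_e)+i(e)-\tfrac12,\ \psi(u_e)-j(e)+\tfrac12\big).$$

The gaps are wider than the offsets, so $w_g<w_h$ implies $\tilde w_g<\tilde w_h$. Hence every MST for $\tilde w$ is an MST for $w$. Write $\tau_e=\tau_e(w)$ and $\tilde\tau_e=\tau_e(\tilde w)$. For the same reason, every non-bridge $e$ satisfies
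$$\tilde\tau_e=\psi(\tau_e)+o_g\quad\text{for some edge }g\ne e\text{ with }w_g=\tau_e. \tag{2}$$

Each $\tilde w_e$ is a strictly increasing function of $w_e$. To compare it with a number $s$, we query $w_e$ at the point where this function crosses $s$. So we can run PROBE-AND-BISECT on the stretched instance, whose weights are independent and lie in open or trivial intervals.

For the analysis, fix an adaptive strategy with exact queries. Let $Q$ be its query set and $T^*$ its output. We use two facts.

* Whether $e\in Q$ is determined by the other weights and the strategy's random choices.
* Almost surely, $T^*$ remains an MST when the weights outside $Q$ are changed arbitrarily within their closed intervals. Indeed, given the answers, these weights still have their product distribution, and the vectors for which $T^*$ is an MST form a closed convex set.

Let $\tilde M$ be the set of mandatory edges of the stretched instance, and let $\tilde T$ be an MST for $\tilde w$.

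**Lemma 12.** *Almost surely, $Q\cup\tilde M$ is feasible for the stretched instance.*

*Proof.* Call an edge *free* if it is non-trivial and not in $Q\cup\tilde M$. Consider an exchange pair $(e,f)$ of $\tilde T$. We show that $e$ stays at most as heavy as $f$ when the free weights vary. This is clear if neither edge is free.

Suppose $e$ is free. Since $e\in\tilde T$, we have $\tilde\tau_e\ge\tilde w_e>\tilde\ell_e$. Since $e$ is not mandatory, it follows that $\tilde\tau_e\ge\tilde u_e$. The fundamental cycle of $f$ gives $\tilde\tau_e\le\tilde w_f$, so $\tilde u_e\le\tilde w_f$. By (2) we also have $\tau_e\ge u_e$. Symmetrically, if $f$ is free, then $\tilde w_e\le\tilde\ell_f$ and $\tau_f\le\ell_f$. This settles the case of exactly one free edge.

Suppose both are free. The tree $T^*$ stays optimal when $w_e$ is set to $\ell_e<\tau_e$, so $e\in T^*$. Likewise $f\notin T^*$.

Obtain $w'$ from $w$ by setting $w'_e=u_e$ and $w'_f=\ell_f$. Then $T^*$ is an MST for $w'$. The trees $T^*$ and $\tilde T$ have equal weight under $w$, and both contain $e$ and avoid $f$. Hence $\tilde T$ is also an MST for $w'$. This gives $u_e\le\ell_f$ and thus $\tilde u_e<\tilde\ell_f$. ∎

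**Lemma 13.** $\mathbb E[c(\tilde M)]\le\mathbb E[c(Q)]$.

*Proof.* By (2), every $e\in\tilde M$ has $\tau_e\in[\ell_e,u_e]$. We prove the inequality separately for three disjoint classes of non-trivial edges.

*Edges with $\ell_e<\tau_e<u_e$.* These lie in $Q$ by Observation 3(ii).

*Edges with $\tau_e=\ell_e$.* If $a_e=\infty$, then almost surely all offsets are smaller than $i(e)$, and (2) shows $e\notin\tilde M$.

Let $P$ be the set of non-trivial edges with $w_e=\tau_e=\ell_e$. The events $\{e\in\tilde M,\tau_e=\ell_e\}$ and $\{e\in Q,\tau_e=\ell_e\}$ are both independent of $w_e$. Therefore
$$\sum_ec_e\Pr[e\in\tilde M,\tau_e=\ell_e]=\mathbb E[a(\tilde M\cap P)],\qquad\sum_ec_e\Pr[e\in Q,\tau_e=\ell_e]\ge\mathbb E[a(Q\cap P)].$$
It suffices to show that, almost surely,
$$a(\tilde M\cap P)\le a(\tilde T\cap P)\le a(T^*\cap P)\le a(Q\cap P). \tag{3}$$

For the first inequality let $e\in\tilde M\cap P$. The offset in (2) is an integer above $i(e)-\frac12$ and different from $i(e)$. So $\tilde\tau_e>\tilde w_e$, and $e\in\tilde T$.

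For the last inequality let $e\in T^*\cap P$. Raising $w_e$ to $u_e>\tau_e$ would make $T^*$ suboptimal, so $e\in Q$.

For the middle inequality fix $t\in\Lambda$ and $r\in\{1,\dots,m\}$, and put
$$Z:=\{g:\tilde w_g<\psi(t)+r\}\ \subseteq\ Z':=\{g:w_g\le t\}.$$
Both trees contain a maximal forest of $Z'$, and $\tilde T$ contains a maximal forest of $Z$. Hence $\tilde T$ has at most as many edges in $Z'\setminus Z$ as $T^*$ has.

The set $Z'\setminus Z$ consists of the non-trivial edges with $w_g=\ell_g=t$ and $i(g)\ge r$. Those outside $P$ have $w_g\ne\tau_g$, so they lie in both trees or in neither. Summing over $t$, we see that $\tilde T$ has at most as many edges in $\{g\in P:i(g)\ge r\}$ as $T^*$ has. This holds for every $r$, and $a_g$ is non-decreasing in $i(g)$. Thus (3) follows.

*Edges with $\tau_e=u_e$.* Let $P'$ be the set of non-trivial edges with $w_e=\tau_e=u_e$. The symmetric argument gives
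$$b(\tilde M\cap P')\le b(P'\setminus\tilde T)\le b(P'\setminus T^*)\le b(Q\cap P').$$
Here the middle step uses the sets $\{g:w_g<t\}\subseteq\{g:\tilde w_g\le\psi(t)-r\}$. Both trees span the smaller set and $\tilde T$ spans the larger one. So $\tilde T$ omits at most as many edges of their difference as $T^*$ does. ∎

*Proof of Theorem 11.* Theorem 9 with $\varphi=1$ and the two lemmas give
$$\mathbb E[\mathrm{ALG}]\le2\,\mathbb E[c(Q\cup\tilde M)]+4\,\mathbb E[c(\tilde M)]\le8\,\mathbb E[c(Q)].$$
This holds for every adaptive strategy. ∎

## 7. Matroids and Valuated Matroids

The proofs of our upper bounds use only properties of graphs that hold in all matroids. We delete the loops and replace spanning trees, cycles, cuts, and forests by bases, circuits, cocircuits, and independent sets.

**Theorem 14.** *Theorems 9 and 11 and Corollary 10 hold, under the same assumptions on the weights, for finding a minimum weight basis of any matroid.*

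Theorem 9 extends further. A *valuated matroid* [5] assigns a known value $\omega(B)$ to each basis, subject to the following exchange property. For all bases $B,B'$ and all $e\in B\setminus B'$, there is $f\in B'\setminus B$ such that $B-e+f$ and $B'+e-f$ are bases and
$$\omega(B-e+f)+\omega(B'+e-f)\le\omega(B)+\omega(B'). \tag{4}$$

The task is to certify a basis minimizing $W_w(B):=\omega(B)+w(B)$, and feasible sets are defined accordingly. For example, $B$ may be a set of workers with uncertain wages, and $\omega(B)$ the cost of a cheapest assignment of given jobs to them.

Each function $W_x$ again satisfies (4). Moreover, a basis is optimal if and only if no single exchange improves it, and an optimal basis can be found greedily [5, 14].

**Theorem 15.** *For $\varphi$-bounded weights in open or trivial intervals,* PROBE-AND-BISECT *has ratio at most $6+2\log\varphi$ on every valuated matroid.*

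*Proof.* With $\min\emptyset=\infty$, define
$$\tau_e(x):=x_e+\min_{B\not\ni e}W_x(B)-\min_{B\ni e}W_x(B).$$
Lemmas 5–8 use only Observation 3(i), (ii) and the statement of Lemma 4. We verify these.

Clearly $\tau_e$ does not depend on $x_e$, and (ii) holds. For monotonicity we may assume that both minima are finite. As a function of $x_g$ with $g\ne e$, each minimum is piecewise linear. Away from its breakpoint, either all its minimizers contain $g$ and the slope is 1, or none does and the slope is 0.

A negative slope of $\tau_e$ would therefore give a minimizer $B\ni e$ that contains $g$, while no minimizer $B'\not\ni e$ contains $g$. Applying (4) to $B$, $B'$, and $e$ shows that some $B-e+f$ is a minimizer among the bases avoiding $e$. It contains $g$, a contradiction. This proves (i).

The proof of Lemma 4 now yields, as before, a forced element or a basis $T$ that is optimal for both $x^-$ and $x^+$. For an exchange pair put $d_{ef}:=\omega(T-e+f)-\omega(T)$. Then $L_e\le L_f+d_{ef}$ and $U_e\le U_f+d_{ef}$.

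Define the overlap as $U_e-L_f-d_{ef}$. Again, positive overlap implies that both elements are non-trivial, and $T$ is certified if no overlap is positive. Otherwise take a pair of maximum overlap and set
$$s_e:=L_f+d_{ef}\in[L_e,U_e),\qquad s_f:=U_e-d_{ef}\in(L_f,U_f].$$

By (4) and the optimality of $T$, some best basis avoiding $e$ under $x^-$ has the form $T-e+g$. By maximality, $L_g+d_{eg}\ge s_e$ for every exchange pair $(e,g)$, with equality only for non-trivial $g$. Hence for small $\varepsilon$ the basis $T-e+f$ is best among those avoiding $e$, and $\tau_e(x^-)=s_e+\varepsilon$. Symmetrically, $\tau_f(x^+)=s_f-\varepsilon$. Monotonicity gives (C1).

For (C2), let $x$ be consistent with $x_e>s_e$. Obtain $y$ from $x^-$ by setting $y_e=x_e$. For small $\varepsilon$ we have $y\le x$ and $y_e>\tau_e(y)$. So $T-e+f$ is optimal for $y$, and
$$L_f<y_f\le\tau_f(y)\le\tau_f(x)<s_f\le U_f.$$
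The other implication is symmetric. ∎

## 8. Queries Returning Digits

Finally, suppose the algorithm cannot choose its thresholds, as in the interval model of [10]. Let the weights be independent, with known continuous distribution functions $F_e$. A *digit query* costs $c_e$ and reveals the next binary digit of $z_e:=F_e(w_e)$. For weights that are uniform on $(0,1)$, these are simply the digits of $w_e$.

**Corollary 16.** *For independent weights with known atomless distributions on open intervals, an MST can be found almost surely by digit queries of expected cost at most $12\,\mathbb E[\mathrm{OPT}]$.*

*Proof.* We simulate PROBE-AND-BISECT by the standard lazy comparison of a uniform random number with a constant. To answer the query $(e,t)$, we read digits until the known dyadic interval of $z_e$ no longer has $F_e(t)$ in its interior. This determines the answer almost surely.

Given all digits read so far, $z_e$ is uniform in its dyadic interval. Each new digit therefore ends the reading with probability at least $1/2$. So a simulated query costs at most $2c_e$ in conditional expectation, and Theorem 9 gives the claim. ∎

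## References

[1] K. J. Arrow, L. Pesotchinsky, and M. Sobel, *On partitioning a sample with binary-type questions in lieu of collecting observations*, J. Amer. Statist. Assoc., 76 (1981).

[2] E. Bampis, C. Dürr, T. Erlebach, M. S. de Lima, N. Megow, and J. Schlöter, *Orienting (hyper)graphs under explorable stochastic uncertainty*, in Proceedings of ESA, 2021.

[3] S. Chawla, D. Christou, A. Harlev, and Z. Scully, *Combinatorial selection with costly information*, arXiv:2412.03860, 2024.

[4] H. Diwan, L. Hellerstein, S. Khanna, and J. Song, *Stochastic minimum spanning tree identification with binary weights*, arXiv:2610.40844, 2026.

[5] A. W. M. Dress and W. Wenzel, *Valuated matroids: A new look at the greedy algorithm*, Appl. Math. Lett., 3 (1990).

[6] T. Erlebach, M. S. de Lima, N. Megow, and J. Schlöter, *Learning-augmented query policies for minimum spanning tree with uncertainty*, in Proceedings of ESA, 2022.

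[7] T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, and R. Raman, *Computing minimum spanning trees with uncertainty*, in Proceedings of STACS, 2008, pp. 277–288.

[8] S. Ghasemi Nezhad, *Randomized MST certification beyond cacti*, arXiv:2611.29623, 2026.

[9] E. Grigorieva, P. J.-J. Herings, R. Müller, and D. Vermeulen, *The private value single item bisection auction*, Econom. Theory, 30 (2007).

[10] M. Gupta, Y. Sabharwal, and S. Sen, *The update complexity of selection and related problems*, Theory Comput. Syst., 59 (2016), pp. 112–132.

[11] R. Kleinberg, B. Waggoner, and E. G. Weyl, *Descending price optimally coordinates search*, in Proceedings of EC, 2016.

[12] N. Megow, J. Meißner, and M. Skutella, *Randomization helps computing a minimum spanning tree under uncertainty*, SIAM J. Comput., 46 (2017), pp. 1217–1240.

[13] N. Megow and J. Schlöter, *Set selection under explorable stochastic uncertainty via covering techniques*, in Proceedings of IPCO, 2023, pp. 319–333.

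[14] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

[15] L. Pitt, *A simple probabilistic approximation algorithm for vertex cover*, Technical Report, Yale University, 1985.

[16] S. Salloum and M. Breuer, *An optimum testing algorithm for some symmetric coherent systems*, J. Math. Anal. Appl., 101 (1984), pp. 170–194.
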